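# Typical Rounding Error of a Stationary Iterative Linear Solver: Jacobi Method for M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sparse system $Ax=b$ is solved by Jacobi or Gauss–Seidel iteration in floating-point arithmetic, progress ends at some distance from the solution. Worst-case bounds on this distance are known, and one has been machine-checked. We study how large the distance typically is, for M-matrices, random positive right-hand sides, and starting vector zero. We make no statistical assumption about the rounding errors.

Suppose first that each component update is rounded once. If $b$ varies over many units in the last place while the exponents of the solution stay fixed, the final residual is distributed, up to an explicit error, as the stationary state of an abelian sandpile. Consider the five-point Poisson problem with mesh $1/N$, unit roundoff $u$, and a positive source randomly perturbed by an amount $\delta$, where $uN^2\ll\delta\ll1$. We prove that the error is asymptotically $5/16$ of the worst-case bound, which has order $uN^2$. Moving the rounding threshold from $1/2$ to $11/32$ reduces the error to $o(uN^2)$. We also treat the verified C program of Tekriwal et al., which rounds after every operation. For generic sparse M-matrices with unit diagonal and a two-way coupling of fixed strength in each row, its mean error at high precision matches the worst-case bound up to a factor independent of dimension and condition number.

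**Keywords:** Rounding Error Analysis · Jacobi Method · Abelian Sandpile

## 1 Introduction

Jacobi and Gauss–Seidel iteration solve a sparse system $Ax=b$ by repeatedly correcting each unknown from its own equation. In exact arithmetic the error of a convergent iteration tends to zero. In floating-point arithmetic it levels off, and a user who chooses a precision or a tolerance needs to know where.

Classical analyses give upper bounds [10,25]. Tekriwal, Appel, Kellison, Bindel, and Jeannin [22] proved such a bound in Coq and connected it to a C program. These bounds grow like the unit roundoff $u$ times a condition number, because they allow all rounding errors to push in the same direction. It is natural to suspect that real errors mostly cancel, as they do in probabilistic error analysis [11]. The difference is large. For the five-point Poisson problem with mesh $1/N$, the worst-case bound has order $uN^2$, while independent centered errors in the final sweep would give order $uN$.

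Thus it matters whether the verified bounds describe what the programs usually do. We show that, in the settings below, they do.

We focus on *nonsingular M-matrices*. These include the strictly or irreducibly diagonally dominant matrices with positive diagonal and nonpositive off-diagonal entries, which arise in diffusion problems, PageRank, Katz centrality, and input–output economics. We take $b$ positive and random, and start from zero. The arithmetic itself is deterministic. We prove that:

- with one rounding per update, and with the exponents of the solution fixed, the final residual has a sandpile distribution, up to an explicit error at finite precision (Theorem 1);
- if, in addition, $A$ is symmetric and diagonally dominant and all those exponents are equal, the mean error has a formula in terms of random spanning trees (Theorem 2);
- for generic sparse matrices with unit diagonal and two-way couplings bounded below, the C program of [22] attains the worst-case order of error on average as the precision grows (Theorem 3);
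- for the slightly perturbed five-point Poisson problem with $uN^2\to0$, one rounding per update, and no restriction on exponents, the ratio of actual to worst-case error tends to $5/16$, and a shifted rounding threshold sends it to zero (Theorem 4).

Cancellation fails because the iteration does not stop at a typical floating-point fixed point. It stops at the least one, and this selection biases the final rounding errors.

**Contributions.** To our knowledge, these are the first exact law for the limiting error of a classical linear iteration under round-to-nearest, and the first sharp constant for its attainable accuracy on the model problem. Several combinatorial ingredients come from sandpile theory and are credited where they are used. The proofs are not machine-checked.

## 2 Overview of the Iterations and the Proof Structure

Let $D$ be the diagonal of the $n\times n$ matrix $A$, and let $G=I-D^{-1}A$. We assume that $D$ has positive diagonal, that $G\ge0$, and that the spectral radius $\rho(G)$ is less than 1. This is the definition of a nonsingular M-matrix, and it gives $A^{-1}\ge0$. Vector inequalities, including strict ones, hold in every component. We write $\|\cdot\|$ for the infinity norm and $x^*=A^{-1}b$ for the exact solution.

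The *once-rounded iteration* starts at zero and performs updates

$$x_i\leftarrow \mathrm{fl}\Big(\big(b_i-\textstyle\sum_{j\ne i}a_{ij}x_j\big)/a_{ii}\Big).\tag{1}$$

Jacobi updates all components together, and Gauss–Seidel updates them in turn. Equation (1) models a mixed-precision code that stores $x$ in a short format and accumulates in a wide one. Section 7 treats a program that rounds every operation.

At a fixed point $\hat x$ of (1), the residual $r=b-A\hat x$ is $D$ times the vector of local rounding errors. Each of these is at most half a unit in the last place (ulp), so

$$x^*-\hat x=A^{-1}r,\qquad |x^*-\hat x|\le \bar e:=\tfrac12A^{-1}D\,\mathrm{ulp}(\hat x).\tag{2}$$

We call $\bar e$ the *worst-case bound*. No smaller bound follows from the sizes of the local errors alone.

The proof has the following steps.

1. Show that the iteration stops at its least fixed point.
2. Show that the right-hand sides leading to a given limit form a translate of one fixed tile. This gives the law of the residual.
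3. Compute the mean of that law from spanning trees.
4. Prove that on a cubic grid the total residual is exponentially concentrated.
5. Extend the law to a program with many roundings per update, and bound its bias from below.
6. Combine the concentration bound with a count of fixed points to handle a Poisson solution with many different exponents.

## 3 Floating-Point Model; Important Constants

We use binary floating-point numbers with $p$-bit significands and put $u=2^{-p}$. For $2^e\le y<2^{e+1}$, let $\mathrm{ulp}(y)=2^{e+1-p}$. Then $uy<\mathrm{ulp}(y)\le2uy$. For a power of two $U$, the *open binade with spacing $U$* is $(2^{p-1}U,2^pU)$.

The exponent range is unbounded. Our results therefore apply to IEEE formats when no underflow or overflow occurs. For (1) this is easy to check, because the iterates increase from about $D^{-1}b$ to $\hat x$.

The map $\mathrm{fl}$ rounds to nearest, with ties to even. For $0<\vartheta<1$, the map $\mathrm{fl}_\vartheta$ rounds up when its argument lies more than a fraction $\vartheta$ of the way between consecutive floats, and down when it lies less. Ties follow any fixed rule. These maps are nondecreasing and have relative error at most $2u$. Only Sect. 8 uses $\vartheta\ne1/2$.

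For $d\ge2$, the *looping constant* $\xi_d$ is the expected number of neighbors of the origin on the infinite loop-erased random walk from the origin in $\mathbb Z^d$ [13]. Clearly $\xi_d\ge1$. Poghosyan, Priezzhev, and Ruelle [19] and Kenyon and Wilson [12] showed that $\xi_2=5/4$. We put

$$\alpha_d=\frac{\xi_d}{2d},\qquad\text{so that}\qquad\alpha_2=\frac5{16}.$$

## 4 Termination and the Law of the Residual

Consider a map $T(z)=\mathrm{fl}_\vartheta(Cz+c)$ with $C\ge0$ and $c\ge0$. A *supersolution* is a floating-point vector $y\ge0$ with $T(y)\le y$.

**Lemma 1 (least fixed point).** *Suppose that a supersolution exists or that $(1+2u)\rho(C)<1$. Start at zero and update components by $T$, singly or in groups, so that each is updated infinitely often. The iterates are nondecreasing and eventually constant. Their limit is a fixed point and is the least supersolution.*

*Proof.* The map $T$ is monotone. If $z\le z'\le T(z)$, then $z'\le T(z')$, so the iterates are nondecreasing. They stay below every real $y\ge0$ with $T(y)\le y$. Under the spectral hypothesis, the solution of $y=(1+2u)(Cy+c)$ is such a vector. A bounded nondecreasing sequence of nonnegative floats is eventually constant. The limit is a fixed point and lies below every supersolution. ∎

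In particular, once-rounded Jacobi and Gauss–Seidel have the same limit. From now on $\hat x$ denotes this limit.

Fix spacings $U_1,\dots,U_n>0$. Let $\Lambda=\prod_iU_i\mathbb Z$ and $a_i=a_{ii}U_i$.

**Definition 1 (recurrent residuals).** *The set $\mathcal R$ consists of all $r<a/2$ for which no nonzero $k\in\Lambda$ with $k\ge0$ satisfies $r+Ak<a/2$.*

In sandpile language, $r_i+a_i/2$ is the amount of sand at site $i$, and raising $x_i$ by one ulp topples that site. The set $\mathcal R$ is then the set of recurrent states, and its uniform distribution is the stationary state. The next lemma is a form of Dhar's determinant formula [4]; see also [6,8].

**Lemma 2 (tiling).** *For every $b\in\mathbb R^n$, exactly one $x\in\Lambda$ satisfies $b-Ax\in\mathcal R$. It is the least element of $S=\{x\in\Lambda:b-Ax<a/2\}$. Moreover,*

$$\mathcal R\subseteq\prod_i[-a_i/2,a_i/2),\qquad \operatorname{vol}\mathcal R=\det A\prod_iU_i .$$

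*Proof.* The set $S$ contains the lattice points near large multiples of $A^{-1}\mathbf 1$. It is bounded below by $A^{-1}(b-a/2)$. It is closed under componentwise minima, because the off-diagonal entries of $A$ are nonpositive. Hence it has a unique minimal element, which is its least element. The condition $b-Ax\in\mathcal R$ says exactly that $x$ is minimal in $S$.

Thus $\mathcal R$ is a fundamental domain for the lattice $A\Lambda$, which gives its volume. If $r<a/2$ and $r_i<-a_i/2$, then $k=U_ie_i$ shows that $r\notin\mathcal R$. ∎

**Theorem 1 (residual law).** *Let $b$ be uniform on a box $B\subset(0,\infty)^n$ with side lengths $\Delta_i$. Suppose that there are powers of two $U_i$ such that, for all $b\in B$ and all $i$, both numbers $(A^{-1}(b\pm a/2))_i$ lie in the open binade with spacing $U_i$. Then iteration (1) almost surely stops. The total variation distance between the law of $b-A\hat x$ and the uniform law on $\mathcal R$ is at most*

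$$\eta=2\sum_i a_i/\Delta_i .$$

*Proof.* Discard the null set of $b$ for which $(b-Ax)_i=\pm a_i/2$ for some $i$ and some $x\in\Lambda$. Let $x$ be given by Lemma 2. It lies between the vectors $A^{-1}(b\pm a/2)$, so each $x_i$ is a float whose neighbors are at distance $U_i$. The argument of $\mathrm{fl}$ in (1) differs from $x_i$ by less than $U_i/2$. Hence $x$ is a fixed point, and Lemma 1 gives termination with $\hat x\le x$.

It follows that $\mathrm{ulp}(\hat x_i)\le U_i$, and so $|b-A\hat x|\le a/2$. Thus $\hat x$ lies in the same binades as $x$ and belongs to $S$. Since $x$ is least in $S$, we have $\hat x=x$.

Conditional on $b$ lying in a tile $Ax+\mathcal R$ that is contained in $B$, the residual is exactly uniform on $\mathcal R$. Tiles have width at most $a_i$ in coordinate $i$. The condition can therefore fail only if some $b_i$ is within $a_i$ of an end of its range. This has probability at most $\eta$. ∎

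For example, take the five-point matrix on a $1000\times1000$ grid in double precision, with $B=\frac54A\mathbf 1+[10^{-6},2\cdot10^{-6}]^n$. The hypothesis holds with $U_i=2^{-52}$, and $\eta<0.002$.

*Remark 1.* The set $\mathcal R$ occupies a fraction $\det(I-G)$ of the box of possible residuals. The final rounding errors are thus independent uniform variables *conditioned on an event of probability $\det(I-G)$*. For large five-point matrices this probability is about $e^{-0.22n}$. Its reciprocal is the mean number of fixed points on $\Lambda$ when $b$ is uniform modulo $A\Lambda$.

## 5 Jacobi Mean Forward Error

Consider a finite weighted graph without loops, with a root $\partial$ and other vertices $V$. Put $w(i,Z)=\sum_{j\in Z}w_{ij}$ and $\deg i=w(i,V\cup\{\partial\})$. Given $h\in\prod_{i\in V}[0,\deg i)$, call a nonempty set $Z\subseteq V$ *forbidden* if

$$h_i<w(i,Z)\quad\text{for all }i\in Z.$$

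Call $h$ *allowed* if it has no forbidden set. The weight of a spanning tree is the product of its edge weights.

A symmetric nonsingular M-matrix with nonnegative row sums defines a connected graph of this kind. Take $w_{ij}=-a_{ij}$ for $i\ne j$, and let $w_{i\partial}$ be the $i$th row sum. Then $\deg i=a_{ii}$, and every connected graph arises in this way. The following is the burning criterion of [4,15].

**Lemma 3 (forbidden sets).** *For such a matrix, with all $U_i=1$, we have $r\in\mathcal R$ if and only if $h=r+a/2$ is allowed. For any rooted weighted graph, the volume of the allowed set is the total weight of its spanning trees.*

*Proof.* If $Z$ is forbidden, its indicator vector $k$ satisfies $h+Ak<a$. Conversely, suppose that a nonzero integer vector $k\ge0$ satisfies $h+Ak<a$. Let $Z$ be the set where $k$ is largest. For $i\in Z$,

$$(Ak)_i=w_{i\partial}k_i+\sum_{j\in V}w_{ij}(k_i-k_j)\ge a_{ii}-w(i,Z),$$

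so $Z$ is forbidden.

For a connected graph, the volume formula follows from Lemma 2 and the matrix-tree theorem. In a disconnected graph, a component without the root is always forbidden, and both quantities vanish. ∎

Choose a spanning tree with probability proportional to its weight. Let $W_i$ be the set of vertices, including $i$, whose path to the root passes through $i$. Define

$$\ell_i=\sum_jg_{ij}\Pr(j\in W_i)\in[0,1].$$

By Wilson's algorithm [24], $\Pr(j\in W_i)$ is the probability that the loop-erased walk from $j$ to the root contains $i$.

**Theorem 2 (mean forward error).** *In Theorem 1, suppose also that $A$ is symmetric with nonnegative row sums, and that all $U_i$ equal $U$. Then*

$$\Big|\mathbb E(x^*-\hat x)-\tfrac U2A^{-1}D\ell\Big|\le2\eta\,\bar e,\qquad\text{where }\ \bar e=\tfrac U2A^{-1}D\mathbf 1 .$$

*Proof.* We use a weighted form of Priezzhev's decomposition [20]. Rescale so that $U=1$, and fix $i$. The sets $Z\ni i$ with $h_j<w(j,Z)$ for all $j\in Z\setminus\{i\}$ are closed under unions. Let $W(h)$ be the largest one. We claim that $h$ is allowed and $W(h)=W$ if and only if:

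- (a) $w(i,W)\le h_i<a_{ii}$;
- (b) $(h_j)_{j\in W\setminus\{i\}}$ is allowed for the graph induced on $W$, with root $i$;
- (c) $(h_j-w(j,W))_{j\notin W}$ is allowed for the graph with $W$ deleted.

Suppose that $h$ is allowed and $W(h)=W$. Then (a) holds because $W$ is not forbidden, and (b) holds because no subset of $W\setminus\{i\}$ is forbidden. A negative entry or a forbidden set in (c) could be added to $W$, contradicting maximality.

Conversely, assume (a)–(c), and let $Z$ satisfy $h_j<w(j,Z)$ on $Z\setminus\{i\}$. If $Z\setminus W$ were nonempty, it would be forbidden in (c). Hence $Z\subseteq W$, and (b) gives $W(h)=W$. A forbidden set for $h$ must also lie in $W$. It cannot contain $i$, by (a), and it cannot omit $i$, by (b). This proves the claim.

By Lemma 3, the volume of the set described by (a)–(c) is $a_{ii}-w(i,W)$ times the spanning-tree weights of the two smaller graphs. This is the total weight of the spanning trees with $W_i=W$, since such a tree consists of those two trees and one edge from $i$ leaving $W$.

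Under the uniform law on $\mathcal R$, therefore, $W(h)$ has the law of $W_i$. Given $W(h)=W$, the height $h_i$ is uniform on $[w(i,W),a_{ii})$. Hence

$$\mathbb Er_i=\tfrac12\mathbb E\,w(i,W_i)=\tfrac12a_{ii}\ell_i .$$

By Theorem 1, the mean of the actual residual differs from this by at most $\eta a_{ii}$. Multiplying by $A^{-1}\ge0$ finishes the proof. ∎

## 6 Concentration of the Residual on a Cube

Let $A_L$ be the matrix on $\{1,\dots,L\}^d$ with diagonal $2d$ and entries $-1$ between nearest neighbors. Its graph is the grid with all exterior sites merged into the root, keeping parallel edges. Allowed integer vectors are the recurrent states of the ordinary sandpile. We use three published results.

- **Mean height** [13]. For a uniform allowed integer vector on this graph, with $d\ge2$, the expected average entry tends to $d+(\xi_d-1)/2$ as $L\to\infty$.
- **Merino's theorem** [16]. Order the edges of a connected multigraph in any way. An edge outside a spanning tree is *externally active* if it comes first in the cycle that it closes. The sum of a uniform allowed integer vector has the law of the number of externally active edges of a uniform spanning tree, plus a constant.
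- **Concentration for trees** [18]. Let $F$ be a function on edge sets that changes by at most $K$ when one edge is added or removed. For a uniform spanning tree with $k$ edges, $\Pr(|F-\mathbb EF|\ge t)\le2\exp(-t^2/(8kK^2))$.

**Lemma 4 (concentration).** *Fix $d\ge2$ and $\varepsilon>0$. There is $c_\varepsilon>0$ such that, for all large $L$, a uniform allowed real vector $h$ for $A_L$ satisfies*

$$\Pr\Big(\Big|\sum_i(h_i-d)-d\alpha_dL^d\Big|>\varepsilon L^d\Big)\le e^{-c_\varepsilon L^d}.\tag{3}$$

*Proof.* The weights are integers, so being allowed depends only on the integer parts of $h$. These form a uniform allowed integer vector, and the fractional parts are independent uniform variables. The mean of $L^{-d}\sum_i(h_i-d)$ therefore tends to $(\xi_d-1)/2+1/2=d\alpha_d$. Hoeffding's inequality controls the fractional parts. By Merino's theorem, it remains to control the number $X$ of externally active edges.

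Divide the grid into blocks of side $q$, with smaller blocks at the far faces. Call an edge a *cut edge* if it joins different blocks or meets the root. For $L\ge2q$ there are at most $2dL^d/q$ cut edges. Place them first in the order.

For any edge set, let $F$ count the non-cut edges $e$ outside the set whose endpoints are joined by a path of edges of the set that all come after $e$. Such a path contains no cut edge, so it stays in one block. Changing one edge therefore changes $F$ by at most $dq^d$. On spanning trees,

$$0\le X-F\le2dL^d/q .$$

Take $q=\lceil8d/\varepsilon\rceil$. Then $|X-\mathbb EX|>\varepsilon L^d/2$ implies $|F-\mathbb EF|>\varepsilon L^d/4$. The latter event has probability at most $2\exp(-\varepsilon^2L^d/(128d^2q^{2d}))$. ∎

We also need the fraction of $[0,2d)^{L^d}$ that is allowed. By Lemmas 2 and 3 it is $\pi_L=\det A_L/(2d)^{L^d}$. The eigenvalues of $A_L$ are $\sum_{l=1}^d4\sin^2(\pi k_l/(2L+2))$, for $k\in\{1,\dots,L\}^d$. A Riemann sum, whose integrand is monotone in each variable and has an integrable logarithmic singularity, gives a finite constant $\gamma_d$ with

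$$L^{-d}\log\pi_L\to-\gamma_d .\tag{4}$$

## 7 The Verified C Program

### 7.1 The Arithmetic of One Sweep

The program of [22] accumulates each row with fused multiply-adds (FMAs), subtracts the result from $b_i$, and multiplies by the reciprocal of the diagonal entry. For $A=I-G$ the last operation is exact. If row $i$ has off-diagonal entries in columns $j_1,\dots,j_{s_i}$, the program computes, up to signs,

$$t_{i,0}=0,\qquad t_{i,l}=\mathrm{fl}\big(t_{i,l-1}+\mathrm{fl}(g_{ij_l})\,x_{j_l}\big),\qquad x_i^{\rm new}=\mathrm{fl}(b_i+t_{i,s_i}).\tag{5}$$

Theorem 1 does not apply, since there are more roundings than random inputs and the inputs are themselves floats. For generic matrices, equidistribution supplies the missing randomness.

### 7.2 The Worst-Case Order Is Attained on Average

**Theorem 3 (mean error of the C program).** *Let $A=I-G$ be a nonsingular M-matrix with unit diagonal and at most $s$ off-diagonal nonzeros per row. Suppose that the nonzero entries of $G$ are algebraically independent over $\mathbb Q$, as they are for almost every matrix with a given pattern. Suppose also that for each $i$ there is a $j$ with $g_{ij}g_{ji}\ge\kappa>0$.*

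*Let $\beta$ have a density with bounded support in $(0,\infty)^n$. Run (5) from zero with $b=\mathrm{fl}(\beta)$, and put $x^*=\mathrm{fl}(A)^{-1}b$. For large $p$ the iterates reach a limit $\hat x$. Let $y$ be the iterate returned under any stopping rule. Then, componentwise,*

$$\limsup_{p\to\infty}\frac{\mathbb E|x^*-\hat x|}{u}\le(s+1)\,A^{-2}\mathbb E\beta,$$

$$\liminf_{p\to\infty}\frac{\mathbb E(x^*-y)}{u}\ge\frac{\kappa^3}{9(s+1)(2s+3)}\,A^{-2}\mathbb E\beta .$$

If every row sum of $G$ is at least $\rho$, then each entry of $A^{-2}\beta$ is at least $\min_i(A^{-1}\beta)_i/(1-\rho)$. So the factor $1/(1-\rho)$ in the forward error bound of [22] is present on average.

*Proof.* Make one *FMA node* for each $t_{i,l}$ with $l\ge1$, and one *output node* for each $x_i$. Write $t_i$ for the last FMA node of row $i$. Then (5) is an update schedule for $z\mapsto\mathrm{fl}(Cz+c)$, where $C\ge0$ depends on $\mathrm{fl}(G)$, and $c$ equals $b$ on output nodes and zero elsewhere. For large $p$ the series $\sum C^k$ converges, uniformly in $p$, because $\sum G^k$ converges. So Lemma 1 applies, and $y\le\hat x$.

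At the limit $\hat z$, let $r=C\hat z+c-\hat z$. Let $R_i$ be the sum of $r_v$ over the nodes of row $i$. Then

$$x^*-\hat x=\mathrm{fl}(A)^{-1}R,\qquad|R_i|\le(s+1)u\hat x_i .\tag{6}$$

This proves the upper bound. It also shows that $(x^*-\hat x)/u$ is uniformly bounded.

*Reduction to a lattice.* Write $H(G)\beta$ for the vector of exact node values with data $G,\beta$. The entries of $H$ are rational functions with rational coefficients. For almost every $\beta$, no node value and no $\beta_i$ is a power of two. By approximating the density in $L^1$, we may assume that $\beta$ is uniform on a closed box on which each of these quantities stays in one open binade.

Measure computed values and errors in units of $u$. The spacings $U_v$ at the nodes and $U_i^b$ of $b_i$ then do not depend on $p$. If $z_v^0$ is the exact value of node $v$ at the center of the box, then

$$z_v^0<U_v\le2z_v^0 .$$

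Let $\Lambda=\prod_vU_v\mathbb Z$, and let $[\,\cdot\,]$ round to $\Lambda$ with ties to even. Put $\phi=H(\mathrm{fl}(G))b/u$. As in Lemma 2, there is a least $z\in\Lambda$ with

$$[Cz+(I-C)\phi]\le z .\tag{7}$$

It is a fixed point, so $z=\phi+O(1)$. Also $\hat z/u=\phi+O(1)$. For large $p$, both $uz$ and $\hat z$ lie in the chosen binades, where the two roundings agree. Minimality of each gives $\hat z=uz$. Shifting $\phi$ by an element of $2\Lambda$ shifts $z$ by the same element. Hence $r=(I-C)(\phi-z)$ depends only on $C$ and on $\phi$ modulo $2\Lambda$.

*Equidistribution.* Let $\sigma_i=\min(U_i^b,2U_{t_i})$. Since $\phi_{x_i}-\phi_{t_i}=b_i/u$, the vector $\phi$ lies in the closed group

$$\Gamma=\{\phi:\phi_{x_i}-\phi_{t_i}\in\sigma_i\mathbb Z\text{ for all }i\}\supseteq2\Lambda .$$

We show that its law tends to Haar measure on $\Gamma/2\Lambda$. Consider a character $\exp(2\pi\mathrm i\,m\cdot\phi)$, where $2U_vm_v\in\mathbb Z$. The integers $b_i/(uU_i^b)$ are independent. Apart from their two extreme values, they are uniform on intervals whose lengths tend to infinity. Summing a geometric series shows that the mean of the character tends to zero unless $\omega=H(G)^Tm$ satisfies $U_i^b\omega_i\in\mathbb Z$ for every $i$.

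In that case algebraic independence gives $H(G')^Tm=\omega$ for all $G'$ with the same pattern. So the identity

$$m\cdot z=\sum_i\omega_i(z_{x_i}-z_{t_i})$$

holds for every vector $z$ of exact node values. These vectors fill an open set: any positive values that increase along each row can be obtained by solving for $G'$ and $\beta$. Thus $m=\sum_i\omega_i(e_{x_i}-e_{t_i})$. Both $U_i^b\omega_i$ and $2U_{t_i}\omega_i$ are integers, so the character is trivial on $\Gamma$. Weyl's criterion gives the claimed convergence.

For Haar-almost every $\phi$, no lattice vector produces a tie at an FMA node in (7). At output nodes, the argument is locally constant on $\Gamma$ and does not involve $G$. Locally only finitely many $z$ can be the least solution. Hence $r$ is bounded and is jointly continuous in $(G,\phi)$ at almost every $\phi$. We may therefore compute the limit of $\mathbb Er$ with the unrounded $G$ and with $\phi$ Haar distributed.

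*The limiting law.* Sum over the possible values of $z$ in (7) and unfold the quotient $\Gamma/2\Lambda$. This leaves a sum over parity classes $z\in\Lambda/2\Lambda$ and an integral over $\Gamma$. For fixed $z$, the map $\phi\mapsto r$ takes Haar measure to a fixed multiple of a product measure. Its factors are Lebesgue measure at FMA nodes and counting measure on $\sigma_i\mathbb Z+z_{t_i}-z_{x_i}$ at output nodes.

Ties at FMA nodes are null, so the parities of these nodes matter only through this shift. Summing over them gives a multiple of counting measure on $\mu_i\mathbb Z$, where $\mu_i=\min(U_i^b,U_{t_i})$.

Now condition on the parities of the output nodes. Let $\nu$ be the following product measure. At an FMA node it is uniform on $[-U_v/2,U_v/2]$. At output node $i$ it is uniform on the points of $\mu_i\mathbb Z$ in that interval, with endpoints included for even parity and excluded for odd parity. We have shown that the law of $r$ is $\nu$ conditioned on

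$$\mathcal E=\{r:\text{no nonzero }k\in\Lambda\text{ with }k\ge0\text{ has }[z+r-Ck]\le z-k\}.$$

The measure $\nu$ has mean zero, and $\mathcal E$ is an increasing event. By Harris's inequality [9], $\nu(\,\cdot\mid\mathcal E)$ stochastically dominates $\nu$. Strassen's theorem [21] gives a coupling $r^0\le r$, with $r^0$ of law $\nu$. In particular, $\mathbb Er_v\ge0$ at every node.

*A strict bias.* Let $x^0=A^{-1}\mathbb E\beta$ be the solution at the center of the box, and put $\psi_i=\mathbb ER_i/x_i^0\ge0$. Take $i,j$ with $g_{ij}g_{ji}\ge\kappa$. There is a directed cycle that runs from $x_j$ through the partial sums of row $i$ to $x_i$, and back through row $j$. It has at most $2s+2$ nodes.

For a node $v$ on the cycle with predecessor $v'$, put $d_v=C_{vv'}U_{v'}$ and

$$F_v=\{r:[z_v+r_v-d_v]\le z_v-U_v\}.$$

The event $F=\bigcap_vF_v$ is disjoint from $\mathcal E$. To see this, take $k_v=U_v$ on the cycle and zero elsewhere.

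At an FMA node, $\nu(F_v)=\min(1,d_v/U_v)$. At an output node, $F_v$ consists of the lowest $d_v/\mu_i$ possible values, or of all of them, so $\nu(F_v)\ge\frac23d_v/U_v$. Spacings do not decrease along a row. The first cycle node $v$ in row $i$ has $U_v>g_{ij}x_j^0\ge g_{ij}U_{x_j}/2$. The probabilities in row $i$ therefore telescope to at least $g_{ij}U_{x_j}/(3U_{x_i})$. Multiplying by the bound for row $j$ gives $\nu(F)\ge\kappa/9$.

If $r^0\in F$, some coordinate must increase enough to leave $F_v$. Given $F$, the required increases are independent. Each stochastically dominates a uniform variable on $[0,d_v]$, where an impossible exit counts as infinite. In row $i$ we have $d_v\ge g_{ij}x_j^0\ge\kappa x_i^0$, because $x_j^0\ge g_{ji}x_i^0$. The same holds with $i$ and $j$ exchanged. The minimum of $2s+2$ independent uniform variables on $[0,\kappa]$ has mean $\kappa/(2s+3)$. Averaging over the parities, we obtain

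$$\psi_i+\psi_j\ge\frac{\kappa^2}{9(2s+3)}.\tag{8}$$

*Forward error.* Fix a component $k$, and let $M_i=(A^{-1})_{ki}x_i^0$. Choose a partner $j(i)$ for each $i$. From $(A^{-1})_{kj}\ge(A^{-1})_{ki}g_{ij}$ and $x_j^0\ge g_{ji}x_i^0$, we get $M_{j(i)}\ge\kappa M_i$. Each index is the partner of at most $s$ others, and $\kappa\le\rho(G)^2<1$. Hence

$$\sum_iM_i(\psi_i+\psi_{j(i)})\le\frac{s+1}{\kappa}\sum_iM_i\psi_i .$$

By (6), the last sum is the limit of $\mathbb E(x^*-\hat x)_k/u$. Now apply (8), using $\sum_iM_i=(A^{-2}\mathbb E\beta)_k$ and $y\le\hat x$. ∎

## 8 The Main Theorem, Rounding Thresholds, and Stopping Conditions

We return to the once-rounded iteration and apply it to $-\Delta v=f$ on the unit cube with zero boundary values. The solution crosses an unbounded number of binades as the mesh is refined, so Theorem 2 does not apply. The right-hand side is now a floating-point vector. In two dimensions, an accumulator with $p+2\log_2N+O(1)$ bits implements (1) exactly for this problem.

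**Theorem 4 (main theorem).** *Fix $d\ge2$, $0<\vartheta<1$, and a continuous function $f>0$ on $[0,1]^d$. Let $A=A_{N-1}$ and $b_i=\mathrm{fl}(\beta_i)$, where the $\beta_i$ are independent and uniform on $N^{-2}[f(i/N),f(i/N)+\delta]$. Let $N\to\infty$, with $p$ and $\delta$ depending on $N$ so that*

$$\delta\to0,\qquad uN^2/\delta\to0 .$$

*For large $N$, iteration (1) with rounding $\mathrm{fl}_\vartheta$, started at zero, stops at a vector $\hat x$. The vector $\bar e=dA^{-1}\mathrm{ulp}(\hat x)$ has norm of exact order $uN^2$, and*

$$\frac{\big\|(x^*-\hat x)-(\alpha_d+2\vartheta-1)\,\bar e\big\|}{\|\bar e\|}\to0\quad\text{in probability.}$$

*In particular, for $d=2$, round-to-nearest gives $5/16$ of the worst-case bound, and $\vartheta=11/32$ gives error $o(uN^2)$ in probability.*

*Proof.* Put $n=(N-1)^d$. Let $B$ be the box in which $\beta$ is uniform. Below, $K$ denotes constants that depend only on $f$ and $d$.

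*A priori estimates.* Since $\rho(G)=\cos(\pi/N)$ and $uN^2\to0$, Lemma 1 applies. Let $\mathcal X$ be the set of values of $\hat x$ as $\beta$ ranges over $B$. Comparison with the function $i_1(N-i_1)/2$ gives $\|A^{-1}\|\le N^2/8$. Also, $r=b-A\hat x$ satisfies $|r_i|\le2d\,\mathrm{ulp}(\hat x_i)\le4du\hat x_i$. Hence $\|x^*-\hat x\|\le KuN^2$.

By the standard convergence of the finite difference scheme, $x_i-v(i/N)\to0$ uniformly in $i$ and $x\in\mathcal X$. In addition, $N^{-2}/K\le x_i\le K$. Since $ux<\mathrm{ulp}(x)\le2ux$, and $N^{-2}A^{-1}x$ tends to the positive function $(-\Delta)^{-1}v$, the norm of $\bar e$ has exact order $uN^2$.

*Cubes within one binade.* Let $P=\{0\}\cup\{2^k:k\in\mathbb Z\}$. The function $v$ belongs to $W^{2,2}_{\rm loc}$, so its second derivatives vanish almost everywhere on each level set (apply [7, Lemma 7.7] twice). Since $\Delta v=-f<0$, every level set is null. Thus $v^{-1}(P)$ is a closed null set.

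Fix $\varepsilon>0$ and a large integer $L$. Choose $\zeta>0$ so that $\{\operatorname{dist}(v,P)\le\zeta\}$ has measure less than $1/L$. Partition the grid into cubes of side $L$ and a remainder of $o(n)$ sites. Call a cube *good* if $\operatorname{dist}(v,P)>\zeta$ at all its sites. For large $N$ the good cubes cover at least $(1-1/L)n$ sites. On each good cube, all components of all $x\in\mathcal X$ lie in one open binade, whose spacing $U$ is at least $u\zeta/2$.

On a good cube define

$$h_i=r_i/U+2d(1-\vartheta)\in[0,2d].$$

Unless some $h_i$ equals $2d$, this vector is allowed for $A_L$. Indeed, suppose that $Z$ is forbidden, and lower $\hat x$ by $U$ on $Z$. At each site of $Z$ the new height is less than $2d$, so an update cannot raise the new value. At all other sites the argument of the rounding does not increase. We would obtain a smaller supersolution, contrary to Lemma 1.

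Call a good cube *deviant* if its heights satisfy the event in (3). We claim that, if $L$ is large enough, then with probability tending to one fewer than $\varepsilon n/L^d$ cubes are deviant.

*The volume attached to one fixed point.* Fix $x\in\mathcal X$. Let $Q(x)=\prod_iQ_i$ be the box of real vectors that round to $x$. Its sides satisfy $ux_i/2\le|Q_i|\le Ku$. The vector $x$ is a fixed point exactly when

$$b\in Ax+2d\,(Q(x)-x).$$

Since $|b_i-\beta_i|\le KuN^{-2}$ and $x_i\ge N^{-2}/K$, this confines $\beta_i$ to an interval of length at most $K\cdot2d|Q_i|$. We use this bound at the sites outside the good cubes.

On a good cube $|Q_i|=U$, and replacing $b$ by $\beta$ changes $h$ by $O(N^{-2})$. The allowed set, its deviant part, and the boundary of $[0,2d]^{L^d}$ are finite unions of polytopes that do not depend on $N$. The volumes of their $O(N^{-2})$-neighborhoods tend to their own volumes. So, for large $N$, the condition $\hat x=x$ confines the part of $\beta$ on this cube to a set of volume at most $2\pi_L(2dU)^{L^d}$. If the cube is deviant, Lemma 4 improves this bound by the factor $e^{-c_\varepsilon L^d}$.

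Let $m$ be the number of good cubes, and let $J$ be a set of them. Multiplying the bounds gives

$$\operatorname{vol}\{\beta\in B:\hat x=x,\ \text{all cubes of }J\text{ are deviant}\}\le(2d)^n\operatorname{vol}Q(x)\;K^{n/L}(2\pi_L)^me^{-c_\varepsilon L^d|J|}.\tag{9}$$

*Summing over fixed points.* The sets $AQ(x)$, for $x\in\mathcal X$, are disjoint and lie within distance $Ku$ of $B$. Therefore

$$\det A\sum_{x\in\mathcal X}\operatorname{vol}Q(x)\le(1+KuN^2/\delta)^n\operatorname{vol}B=e^{o(n)}\operatorname{vol}B .$$

By (4), $(2d)^n/\det A=e^{\gamma_dn+o(n)}$. Sum (9) over $x$ and over the at most $2^m$ sets $J$ with $|J|\ge\varepsilon n/L^d$. The logarithm of the probability of that many deviant cubes, divided by $n$, is at most

$$\gamma_d+\Big(1-\frac1L\Big)\frac{\log\pi_L}{L^d}+\frac{\log K}{L}+\frac{\log4}{L^d}-\varepsilon c_\varepsilon+o(1).$$

As $L\to\infty$, the sum of the first four terms tends to zero, by (4). The constant $c_\varepsilon$ does not depend on $L$. So the bound is negative for large fixed $L$, which proves the claim.

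*From residual to error.* Let

$$y=r-d(\alpha_d+2\vartheta-1)\,\mathrm{ulp}(\hat x).$$

We must show that $\|A^{-1}y\|=o(uN^2)$ in probability. We have $\|y\|\le Ku$. On a good cube $y_i=U(h_i-d-d\alpha_d)$, so $|\sum y_i|\le Ku\varepsilon L^d$ over each good cube that is not deviant.

The eigenvectors $s_k(i)=\prod_l\sin(\pi k_li_l/N)$ of $A$ have squared Euclidean norm $(N/2)^d$ and eigenvalues at least $4|k|^2/N^2$. Each varies by at most $K|k|L/N$ over a cube. On the event in the claim,

$$|\langle y,s_k\rangle|\le KuN^d\big(\varepsilon+1/L+|k|L/N\big)\quad\text{for all }k.$$

Write $A^{-1}y=\int_0^\infty e^{-tA}y\,dt$ and split the integral at $t_0N^2$. Use $\|e^{-tA}\|\le1$ on the first part and the eigenvector expansion on the second. This gives

$$\frac{\|A^{-1}y\|}{uN^2}\le Kt_0+K\sum_{k\in\mathbb N^d}e^{-4t_0|k|^2}\Big(\varepsilon+\frac1L+\frac{|k|L}{N}\Big).$$

Choose $t_0$ small, then $\varepsilon$ small, then $L$ large, and finally let $N\to\infty$. ∎

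**Stopping Conditions.** Every iterate $x^{(k)}$ is at most $\hat x$. For round-to-nearest, Theorem 4 therefore gives

$$\min_k\|x^*-x^{(k)}\|\,/\,\|\bar e\|\to\alpha_d\quad\text{in probability}.$$

No stopping rule improves the constant. The step $D(x^{(k+1)}-x^{(k)})$, which the program of [22] uses as its residual, eventually vanishes and cannot reveal the remaining error.

## 9 Related Work

**Rounding Errors in Stationary Iterations.** Woźniakowski [25] and Higham and Knight [10] proved worst-case bounds. Tekriwal et al. [22] gave a machine-checked bound that includes underflow and overflow. Mixed-precision splittings are studied in [14,26]. Croci and Giles [3] analyze the heat equation in low precision, where they find stagnation under round-to-nearest and much smaller errors under stochastic rounding. Baier et al. [1] study reachability for rounded linear dynamics. We know of no earlier determination of the law of the final error under deterministic rounding.

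**Probabilistic Error Analysis.** Higham and Mary [11] derive bounds from the hypothesis that rounding errors are independent and centered. Constantinides et al. [2] derive error distributions from random inputs to fixed computations. Vladimirov [23] uses equidistribution to prove independence and uniformity of rounding errors, over a fixed number of steps, for nonresonant linear maps on a lattice. The equidistribution step of Theorem 3 is in that spirit. Our results concern the end of an iteration, where selection of the least fixed point makes the errors dependent and biased.

**Sandpiles.** Lemma 1 is a form of the least action principle [5]. Lemmas 2 and 3 and the decomposition in Theorem 2 adapt known results [4,6,8,15,20]. Narayan and Middleton [17] related sandpiles to a discretized model of pinned charge-density waves, the closest physical analogue of a stalled iteration that we know. The value $\xi_2=5/4$ and its relation to sandpile density are due to [12,13,19]. The new parts here are the identification with floating-point error, the passage to many binades in Theorem 4, and the analysis of repeated rounding in Theorem 3.

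## 10 Conclusion and Future Work

For the M-matrix problems considered here, the final rounding errors of Jacobi iteration have a systematic bias. On the perturbed five-point Poisson problem with one rounding per update, the worst-case bound (2) overestimates the error by an asymptotic factor of only $16/5$. Since the bias is known exactly, a change of rounding threshold cancels its leading term.

We have not found the constant for **repeated rounding**. The constant in Theorem 3 is small, and the theorem excludes the exact five-point matrix, whose entries are not generic.

We do not know the order of the **remaining error** at threshold $11/32$. It depends on fluctuations of the sandpile and on its behavior where the exponent changes. We also make no claim about individual unperturbed right-hand sides.

Matrices with **mixed signs** need other methods, since their updates need not be monotone.

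Finally, a **machine-checked** version of Lemma 1 for the program of [22] would add finite termination on these systems to its verified guarantees. That argument needs only monotonicity of rounding and a bound on the iterates.
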